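# Exact Two-Mode Nonlinear Matrix Completion at the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-mode nonlinear factorization writes a matrix as $U^\top QV$, where the columns of both $U$ and $V$ are nonlinear functions of $d$-dimensional latent variables. An $n\times n$ matrix of this kind can have rank $r\gg d$ and only about $nd+r^2$ parameters. Existing theory turns this count into a generalization bound, but gives neither an efficient algorithm nor exact recovery. This paper gives both for polynomial factor maps of any fixed degree, with Gaussian latent variables and a Gaussian core. We prove that $(nd+r^2)\,\mathrm{polylog}(n)$ random entries suffice for exact completion in polynomial time, although neither the latent variables nor the polynomial is known. The latent dimension may grow polynomially with $n$. The bound is optimal up to the logarithmic factor, whereas the low-rank and one-mode nonlinear models need $nr$ entries to determine the matrix.

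## 1 Introduction

Low-rank matrix completion (LRMC) recovers an $n\times n$ matrix of rank $r$ from about $nr$ entries, which is the number of its parameters. When rows and columns are generated nonlinearly from a few latent variables, the rank greatly overstates that number. This paper asks whether an efficient algorithm can then succeed with far fewer than $r$ entries in every row and every column.

**Notation** $\|\cdot\|$ is the Euclidean or spectral norm. For a multilinear map it is the supremum over unit arguments. $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix $M$ with $n$ rows, $M_i$ is row $i$ written as a column vector, and $\|M\|_n=\|M\|_F/\sqrt n$. $\mathcal P_\Omega$ keeps the entries in $\Omega$. $L^k$ norms of functions refer to the standard Gaussian measure.

**LRMC** Candès & Recht (2009) proved exact recovery by nuclear norm minimization. Later work brought the sample size down to the parameter count, up to logarithmic factors (Gross, 2011; Chen, 2015). Fewer entries suffice when row and column features are supplied (Xu et al., 2013).

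**High-rank completion** Ongie et al. (2017; 2021) and Fan et al. (2020) assume that the columns lie on an algebraic variety. These models exploit one mode, and their savings arise for wide matrices. Ganti et al. (2015) obtain approximate recovery when an unknown monotone function is applied to a low-rank matrix. Nonparametric methods allow smooth functions of both latent variables (Xu, 2018; Sadhukhan et al., 2024), with approximation rates whose exponents deteriorate as $d$ grows. Chen et al. (2023) learn polynomial images of Gaussian vectors from fully observed samples.

**Deep matrix factorization** Fan & Cheng (2018) generate the columns by a neural network. Fan (2022) argued that this helps little for square matrices and introduced two-mode factorization. His Theorem 2 bounds the error by the training error plus a term of order $(\text{parameters}/|\Omega|)^{1/4}$. That term remains when there is no noise, and no algorithm is shown to make the training error small.

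**Contributions of this paper** We show that the two-mode parameter count is the sample complexity of exact, polynomial-time completion for random polynomial models, up to logarithmic factors. To our knowledge, this is the first such guarantee for a two-mode nonlinear model. The lower bounds in Section 2 are elementary. The main result is the upper bound in Section 3.

## 2 Why is one nonlinear mode not enough?

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^d$. Write $H_a=(h_\alpha)_{|\alpha|=a}$, a vector of length $r_a=\binom{d+a-1}{a}$, and $H=(H_0,\dots,H_q)$. Put $r=\binom{d+q}{q}-1$.

**Assumption 1.** *Fix $q\ge2$ and $\kappa\ge1$, and suppose $r\le n$. Let $f(z)=DH(z)$, where $D$ equals $c_ar_a^{-1/2}I$ on block $a$, with $c_0=0$ and unknown $c_1,\dots,c_q\in[1/\kappa,\kappa]$. The matrix $X\in\mathbb R^{n\times n}$ has entries*
$$X_{ij}=f(z_i)^\top Qf(s_j),$$
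*where the $z_i,s_j\in\mathbb R^d$ and $Q$ have independent $\mathcal N(0,1)$ entries. Each entry of $X$ belongs to $\Omega$ independently with probability $p$.*

This is the noiseless form of Assumption 2 of Fan (2022), with polynomial maps and Gaussian latent variables. The entries are values of an unknown polynomial of degree $q$ in each argument and centered in each. All its $r^2$ coefficients are random.

The rank of $X$ is $r\asymp d^q$. The $r_q\times r_q$ Gaussian block of top degree carries a constant share of the energy, so the high rank is not a small perturbation.

**Theorem 1.** *Under Assumption 1, condition on $\Omega$.*

*(i) If $|\Omega|<\max(nd,r^2)$, every estimator equals $X$ with probability zero.*

*(ii) If $|\Omega|<nr$, then almost surely infinitely many matrices agree with $X$ on $\Omega$, have rank at most $r$, and have columns $F(s_1),\dots,F(s_n)$ for some polynomial map $F$ of degree at most $q$.*

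Thus the one-mode model needs $nr$ entries even if its latent variables are revealed.

## 3 Exact completion by two-mode factorization

**Theorem 2.** *There are $A_0$ and $n_0$, depending only on $q$ and $\kappa$, with the following property. Suppose Assumption 1 holds, $n\ge n_0$, $d\ge\log^{A_0}n$, and*
$$p\ \ge\ \min\Big\{1,\ \frac{(nd+r^2)\log^{A_0}n}{n^2}\Big\}.$$
*Given only $\Omega$, $\mathcal P_\Omega(X)$, $p$, $d$, $q$ and $\kappa$, the algorithm of Appendix A produces matrices $X^{(1)},X^{(2)},\dots$ such that, with probability at least $1-n^{-10}$,*
$$\|X^{(t)}-X\|_\infty\le2^{-t}\quad\text{for all }t.$$
*Computing $X^{(t)}$ takes $t\,n^{O(1)}$ operations.*

The sample does not depend on the target accuracy. As an example, take $d\approx n^{1/(2q-1)}$. The rank exceeds $\sqrt n$, yet $n^{1/(2q-1)}\mathrm{polylog}(n)$ entries per row suffice.

**Remark 1.** *If $d<\log^{A_0}n$, the rank and coherence of $X$ are polylogarithmic. Nuclear norm minimization then needs only $n\,\mathrm{polylog}(n)$ entries (Chen, 2015). So $(nd+r^2)\,\mathrm{polylog}(n)$ entries suffice for every $d$.*

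**Optimization** The algorithm overcomes three obstacles.

1. The leading singular space has dimension $2d$. It mixes the latent coordinates with $d$ nonlinear functions of them. Third moments separate the two parts.
2. Polynomials of noisy codes are badly biased in high dimension. We evaluate their polar forms on independent copies of the codes, which removes the bias.
3. The encoder retains a nonlinear distortion of length about one. We show that this barely moves the *space* of polynomials of degree at most $q$. We then remove the distortion, using the fact that only affine changes of the latent variables preserve that space to first order.

Several devices are borrowed. Spectral initialization with trimming follows Keshavan et al. (2010). Correction by fresh residuals resembles the golfing scheme of Gross (2011). Whitening followed by a higher-moment eigenproblem is classical in source separation (Cardoso, 1989). Eliminating the linear coefficients is variable projection (Golub & Pereyra, 1973). Lemma 6 is a relative perturbation argument in the spirit of Eisenstat & Ipsen (1995).

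## 4 Conclusion

For random polynomial models, using the nonlinearity of both modes reduces the cost of exact completion from $nr$ to $nd+r^2$ entries, up to logarithmic factors and in polynomial time. The proof uses Gaussian latent variables, an isotropic core and noiseless entries, and its logarithmic exponent is large. It does not analyze gradient descent on the objective of Fan (2022). That question and the extension to tensors remain open here.

## A Optimization details and computational complexity

Assume $p<1$. Cover the matrix by at most 36 square blocks $I\times J$ of side $\lfloor n/5\rfloor$, and complete each separately. For a given block, choose four further disjoint row sets $I_1,\dots,I_4$ of the same size, and likewise for columns. Except in Section B.1, $n$ now denotes the block size.

Primes denote column-side objects, defined by transposition. Set
$$\ell=\lceil\log n\rceil,\quad\delta=\ell^{-A},\quad L=\ell^{A'},\quad\nu=\delta^{20},\quad p_0=\frac{nd+r^2}{\nu n^2},$$
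$$\tau=d^{(q-1)/2},\quad\lambda=\delta^{1/2}d^{-q/2},\quad\phi(M)=M^\top(MM^\top+\lambda^2I)^{-1}.$$
The constants are chosen large in the order $A'$, $A$, $A_0$. The hypotheses of Theorem 2 then give
$$1/d\le\delta^{20},\qquad r/n\le\delta^{20},\qquad 4d^2\le n.\tag{1}$$
Let $T(z)\in\mathbb R^{(r+1)\times d}$ be the Jacobian $\tau^{-1}\nabla H_q(z)$, padded with zeros in degrees below $q$.

We use $O(\ell^6)$ independent Bernoulli$(p_0)$ masks. They can all be drawn inside $\Omega$: thin $\Omega$ to the law of their union, then draw each retained entry's memberships from the conditional law.

There are four basic operations.

- A *fresh copy* based on an estimate $\hat X$ is $\tilde X=\hat X+p_0^{-1}\mathcal P_{\tilde\Omega}(X-\hat X)$, where $\tilde\Omega$ is an unused mask.
- The *codes* given by a matrix $W$ are the rows $u_i$ of $\sqrt{d/n}\,\tilde XW$. Superscripts distinguish codes from different fresh copies.
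- $\mathrm{trim}(M)$ sets to zero the rows with $\|M_j\|>\|M\|_n/\delta$.
- Given an *offset* $B\in\mathbb R^{n\times d}$, the *feature matrix* $\hat{\mathbf H}$ has rows $n^{-1/2}H^\circ(u_i^1-B_i,\dots,u_i^q-B_i)$. The orthogonal projector onto its column space is $\hat\Pi$.

Here $h^\circ$ is the polar form of a polynomial $h$ of degree at most $q$, that is, the symmetric multi-affine function with $h^\circ(x,\dots,x)=h(x)$. It commutes with affine substitutions, and
$$h^\circ(x+\xi^1,\dots,x+\xi^q)=\sum_{S\subseteq[q]}\frac{(q-|S|)!}{q!}\,\nabla^{|S|}h(x)\big[(\xi^c)_{c\in S}\big].\tag{2}$$

**Algorithm 1.** Perform each step on both sides.

**Step 1 (encoder).** Use $\hat X=0$.

- On $I_1\times J$, let $W_0$ be the trimmed matrix of the top $2d$ right singular vectors of a fresh copy.
- On $I_2\times J$, with codes from $W_0$, let $\Sigma$ be the symmetric part of $\frac1n\sum_iu_i^1u_i^{2\top}$. Put $W_1=W_0\Sigma^{-1/2}$.
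- On $I_k\times J$ for $k=3,4$, with codes from $W_1$, form $\mathcal T_k=\frac1n\sum_iu_i^1(u_i^2\otimes u_i^3-\mathrm{vec}\,I)^\top$.
- Put $W=W_1N$, where $N$ holds the top $d$ eigenvectors of the symmetric part of $\mathcal T_3\mathcal T_4^\top$.

All later operations use $I\times J$ and $W$.

**Step 2 (preconditioner).** With $\hat X=0$ and $B=B'=0$, compute $\hat{\mathbf H}$, $\hat\Pi$ and $\hat\Pi'$. From further fresh copies compute $M_0=\hat\Pi\tilde X\hat\Pi'/n$ and codes $u_i^0$. Obtain $\mathbf G$ by projecting the columns of $\hat{\mathbf H}$ orthogonally to those of degree below $q$. Put
$$K_i=\mathrm{trim}\big(\tau^{-1}\phi(M_0)\mathbf G\,T(u_i^0)\big)\in\mathbb R^{n\times d}.$$
Let $\Lambda$ act on $\mathbb R^{n\times d}$ by multiplying row $i$ by $T(u_i^0)^\top T(u_i^0)$. Let $U_1$ have rows $(1,u_i^0)$, and let $P$ project onto the orthogonal complement of its column space.

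**Step 3 (iteration).** A *round* starts from a state $(\hat X,B,B')$. It computes $\hat\Pi$ and $\hat\Pi'$, takes one more fresh copy $\tilde X$, and sets
$$\hat X_+=\mathrm{clip}(\hat\Pi\tilde X\hat\Pi'),\qquad G_i=-n^{-1/2}K_i^\top\big((I-\hat\Pi)\tilde X\big)_i,$$
$$B_+=\mathrm{clip}\big(PB+(P\Lambda P)^{-1}PG\big).$$
The inverse is taken on the range of $P$. Clipping projects entries of $\hat X$, or rows of $B$, onto the ball of radius $L$.

A *run* starts at $(0,0,0)$ and has three phases:

1. Perform $\ell^2$ rounds that update only $\hat X$.
2. Perform $\ell^4$ full rounds.
3. Draw masks for $\ell^2$ more full rounds, and cycle through these rounds indefinitely.

Make $\ell^2$ independent runs. Output their entrywise median after $t$ cycles as $X^{(t)}$.

All arrays have polynomial size, and the largest linear system has $nd$ unknowns. We count real arithmetic operations and, as usual, treat the spectral decompositions in Step 1 as polynomial-time operations.

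## B Proof of theorems

### B.1 Proof for Theorem 1

Almost surely the matrices with rows $f(z_i)$ and $f(s_j)$ have rank $r$, and the part of $Q$ in positive degrees is invertible.

(i) Given the latent variables, $X$ is a nondegenerate Gaussian vector in a space of dimension $r^2$. Fewer than $r^2$ linear observations leave its conditional law without atoms.

If $|\Omega|<nd$, some row $i$ has $k<d$ observations. Reveal everything except $z_i$. The full row determines $z_i$, and the observations form a polynomial map $\mathbb R^d\to\mathbb R^k$. Off a null set this map has locally constant rank below $d$. By Fubini's theorem in local coordinates, any measurable set on which it is injective is null.

(ii) Some row has fewer than $r$ observations. Choose $w$ such that $w^\top f(s_j)$ vanishes on these columns but not on all columns. Add any multiple of $(w^\top f(s_j))_j$ to that row. ∎

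### B.2 Proof for Theorem 2

Constants $c,C>0$ depend only on $q$ and $\kappa$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $\|x\|\le C\ell^Cy$ with $C$ **independent of $A$**. Thus a fixed positive power of $\delta$ absorbs these factors when $A$ is large. "With high probability" (w.h.p.) means with probability $1-n^{-\omega(1)}$.

Let $\mathbf H$ and $\mathbf H'$ have rows $H(z_i)/\sqrt n$ and $H(s_j)/\sqrt n$. Let $\Pi$ project onto the column space of $\mathbf H$. Put
$$\Gamma=DQD,\quad y(z)=\Gamma^\top H(z),\quad T_i=T(z_i),\quad\Delta=\lambda^2(\Gamma\Gamma^\top+\lambda^2I)^{-1}.$$
Then $X=n\mathbf H\Gamma\mathbf H'^\top$ and $\Gamma\phi(\Gamma)=I-\Delta$. Let $Z_1$ have rows $(1,z_i)$. A matrix of the form $Z_1\Theta$ is called *affine*.

A matrix $M$ is *small* if $\|M\|_F\lesssim1$ and $\|M\|\lesssim\delta$. By (1), a matrix of rank $O(d)$ and norm $\tilde O(d^{-1/2})$ is small. A centered polynomial map $v$ of degree at most $q$ is *small* if
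$$\mathbb E\|\nabla v\|_F^2\lesssim1\quad\text{and}\quad\mathbb E\|\nabla v\|^2\lesssim\delta^2.$$

Lemmas 1–4 and 6 hold w.h.p., and all lemmas apply to both sides. They are proved in Appendix C.

**Lemma 1 (latent variables).**

*(a) $\mathbf H^\top\mathbf H=I+\tilde O(\delta^{10})$ and $\|z_i\|^2=(1+o(1))d$. Also $cI\preceq T_i^\top T_i\preceq CI$ and $\tau^{-1}\nabla H(z_i)=T_i+O(d^{-1/2})$.*

*(b) For all $\theta\in[0,1]^n$, $\|\mathbf H^\top\mathrm{diag}(\theta)\mathbf H\|\lesssim\frac1n\sum_i\theta_i+\delta^{10}$.*

*(c) For all $\Theta\in\mathbb R^{(r+1)\times(r+1)}$, the matrix with rows $T_i^\top\Theta H(z_i)$ is within $\delta\|\Theta\|_F$ of an affine matrix in $\|\cdot\|_n$.*

**Lemma 2 (core).** *For all $z$ and $0\le k\le q$,*
$$\|\nabla^ky(z)\|\le Cd^{-k/2}(1+\|z\|/\sqrt d)^q.$$
*Moreover $\|X\|_\infty\lesssim1$, and $\|T_i^\top\Delta T_i\|\le C\delta^{1/3}$ for all $i$.*

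**Lemma 3 (encoder).** *We have $\|W\|\le C$ and $\|W_j\|^2\le C\delta^{-2}d/n$ for each row $j$. The map $\psi_W(z)=\sqrt d\,W^\top\mathbf H'y(z)$ equals $Oz+v(z)$, where $O$ is orthogonal and $v$ is small. Both are independent of $(z_i)_{i\in I}$.*

Replacing every $z_i$ by $Oz_i$ multiplies each block $H_a$ by an orthogonal matrix, which we absorb into $\Gamma$. This preserves $X$ and the conclusions of Lemmas 1 and 2. We therefore take $O=I$ on both sides.

**Lemma 4 (target offset).** *We have $\|v(z_i)\|\lesssim1$, $\|u_i^0-z_i\|\le\delta\sqrt d$, and $\|U_1-Z_1\|\lesssim\delta\sqrt n$. There are a matrix $B^*$ and an affine map $\chi$, with linear part $\chi_1=I+\tilde O(\delta)$, such that*
$$PB^*=B^*,\qquad\|B_i^*\|\lesssim1,\qquad\psi_W(z_i)-B_i^*=\chi(z_i).$$

Choose $A'$ so that $\|X\|_\infty$ and the rows of $B^*$ and $B'^*$ are bounded by $L/2$. We consider only states within the clipping bounds. Define
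$$e_X=\sqrt d\,\|\hat X-X\|_F/n,\qquad e_B^2=\|B-B^*\|_n^2+\|B'-B'^*\|_n^2.$$
A state is *admissible* in either of two cases:

- Case 1: $B=B'=0$. Put $\rho=\delta^{1/3}$.
- Case 2: $e_B\le\delta^{1/8}$. Put $\rho=\delta^{1/8}$.

**Lemma 5 (features).** *From any admissible state, the following event $\mathcal G$ holds w.h.p. over the fresh masks. On both sides,*
$$\|\hat\Pi-\Pi\|\lesssim\rho,\qquad\max_i\hat\Pi_{ii}\lesssim r/n,\qquad\max_{i,c}\|u_i^c-\psi_W(z_i)\|\le\delta\sqrt d.$$
*In Case 1 we also have $\hat{\mathbf H}=\mathbf HM+\tilde O(\delta)$ w.h.p., where $M-I$ strictly lowers the degree and $\|M^{\pm1}\|\lesssim1$.*

**Lemma 6 (preconditioner).** *For all $i$,*
$$K_i=\tau^{-1}\mathbf H'\phi(\Gamma)T_i+\tilde O(\sqrt{\delta d}).$$
*Moreover $\|K_i\|^2\le Cd/\delta$, and each row of $K_i$ has squared norm at most $C\delta^{-3}d^2/n$.*

**Lemma 7 (one round).** *From any admissible state, the new errors satisfy*
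$$\mathbb E[e_{X,+}^2\mathbf 1_{\mathcal G}]\lesssim e_B^2+\delta^{17}e_X^2,\qquad\mathbb E[e_{B,+}^2\mathbf 1_{\mathcal G}]\lesssim\rho^2e_B^2+\delta^{17}e_X^2.$$

We now prove the theorem. Condition on the latent variables, the core, and Steps 1 and 2, and assume the conclusions above. Consider one run. Put
$$\mathcal E=e_B^2+\delta e_X^2.$$
This is a squared Euclidean distance from the state $x^*=(X,B^*,B'^*)$. The expectations below are restricted to the event that all earlier states were admissible and all events $\mathcal G$ so far occurred.

*First phase.* Here $e_B\lesssim1$, and initially $e_X^2\lesssim d$. Iterating the first inequality of Lemma 7 gives $\mathbb E\mathcal E\lesssim1$ after $\ell^2$ rounds.

*Second phase.* By Lemma 7, a full round multiplies $\mathbb E\mathcal E$ by at most $\tilde O(\rho^2)$. The first round is in Case 1, so $\mathbb E\mathcal E_1\le\delta^{1/2}$. Subsequent admissible rounds give $\mathbb E\mathcal E_k\le4^{1-k}\delta^{1/2}$.

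By Markov's inequality, the probability that some $\mathcal E_k$ exceeds $\delta^{1/4}$ is $O(\delta^{1/4})$. Hence, with probability $1-o(1)$, all states are admissible and this phase ends with $\mathcal E\le2^{-\ell^4}$.

*Third phase.* For every choice of masks, a round fixes $x^*$. Indeed, at $x^*$ all fresh copies equal $X$, and $\hat\Pi=\Pi$ by Lemma 4.

Within distance $n^{-C}$ of $x^*$, clipping is inactive and $\mathcal G$ holds for all masks. There the round is composed of polynomial maps of bounded degree with coefficients at most $n^C$, and of the map $F\mapsto F(F^\top F)^{-1}F^\top$. At $x^*$, the feature matrix $F$ is $\mathbf H$ times the matrix of substitution by $\chi$. Its singular values therefore lie in $[n^{-C},n^C]$. So the first two derivatives of a round are bounded by $n^C$ on such a neighborhood.

Let $\mathcal D$ be the derivative of a round at $x^*$. Apply Lemma 7 at $x^*+\varepsilon x$ and let $\varepsilon\to0$. Since there are finitely many masks, this gives
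$$\mathbb E\|\mathcal Dx\|^2\le\tfrac14\|x\|^2\quad\text{for every }x.$$
The derivative of a cycle is a product of $\ell^2$ independent copies of $\mathcal D$. Its expected squared Frobenius norm is at most $3n^24^{-\ell^2}$, so w.h.p. its norm is at most $1/4$.

By the chain rule, the second derivative of the cycle is at most $e^{C\ell^3}$ on a ball of radius $e^{-C\ell^3}$. The cycle therefore halves the distance to $x^*$ throughout a ball of radius $e^{-C'\ell^3}$. The second phase ends inside this ball.

Each run thus achieves $\|\hat X-X\|_\infty\le2^{-t}$ after $t$ cycles, for all $t$, with probability at least $0.9$. W.h.p. more than half of the $\ell^2$ runs do so, and then so does their median. A union bound over the blocks finishes the proof. ∎

## C Proof for lemmas

We use standard Gaussian matrix estimates (Vershynin, 2018), the Wedin and Davis–Kahan theorems (Stewart & Sun, 1990), and the following facts.

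**Polynomials.** A Gaussian polynomial $F$ of bounded degree, with values in any normed space, satisfies $\|F\|_{L^k}\le k^C\|F\|_{L^2}$ for $k\ge2$ (hypercontractivity; Ledoux & Talagrand, 1991). In particular $\|F\|\lesssim\|F\|_{L^2}$ w.h.p. The Poincaré inequality says that $\mathrm{Var}\,h\le\mathbb E\|\nabla h\|^2$. If $\deg h\le q$, then $\mathbb E\|\nabla^kh\|_F^2\le q^k\|h\|_{L^2}^2$.

**Sums of matrices.** Call a random vector *light* if its inner product with every unit vector has $L^k$ norm $\tilde O(1)$ for $k=O(\ell^2)$. For independent pairs of light vectors of dimension at most $m\le n$, truncation and matrix Bernstein (Tropp, 2012) give w.h.p.
$$\Big\|\frac1n\sum_i(x_ix_i'^\top-\mathbb Ex_ix_i'^\top)\Big\|\lesssim\sqrt{m/n}.\tag{3}$$
For independent positive semidefinite $Y_i$ of polynomial dimension, with $\|Y_i\|\le R$ w.h.p., matrix Chernoff gives w.h.p.
$$\Big\|\sum_iY_i\Big\|\lesssim\Big\|\sum_i\mathbb EY_i\Big\|+R.\tag{4}$$

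**Code noise.** A fresh copy is $X+E$. Given the latent variables and the past, $E$ has independent centered entries with
$$|E_{ij}|\lesssim1/p_0,\qquad\mathbb EE_{ij}^2\le(\hat X-X)_{ij}^2/p_0.$$
Suppose $W$ satisfies the two norm bounds of Lemma 3. Its codes are $\psi_W(z_i)+\xi_i$, where the $\xi_i=\sqrt{d/n}\sum_jE_{ij}W_j$ are independent and centered. Their covariance is $\tilde O(\nu)$ and their summands are $\tilde O(\nu/\delta)$. Bernstein's inequality and a direct variance computation give
$$\xi_i/\sqrt\nu\ \text{ is light},\qquad\mathbb E\|\xi\|_n^2\le C\delta^{18}e_X^2.\tag{5}$$
When $\hat X=0$, lightness also holds after averaging over $z_i$. This is because $\|\Gamma H(s_j)\|\le C$ by Lemma 2, so $\max_j|X_{ij}|$ is light.

### C.1 Proof for Lemma 1

Mehler's formula and its mixed derivative give
$$\sum_at^a\|H_a(z)\|^2=m_t:=(1-t^2)^{-d/2}\exp\Big(\frac{t\|z\|^2}{1+t}\Big),$$
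$$\sum_at^a\nabla H_a^\top\nabla H_a=m_t\Big(\frac{t}{1-t^2}I+\frac{t^2}{(1+t)^2}zz^\top\Big).$$
Taking $t=1/d$ shows that $\|H_a(z)\|\le Cd^{a/2}$ for $\|z\|\le\sqrt d$. By interpolation and polarization, a vector polynomial of degree at most $q$ that is bounded by one on the unit ball has homogeneous parts of multilinear norm at most $C$. Hence
$$\|\nabla^kH_a(z)\|\le Cd^{(a-k)/2}(1+\|z\|/\sqrt d)^q.\tag{6}$$
For $\|z\|^2\le2d$, comparing coefficients gives
$$\nabla H_q^\top\nabla H_q=\frac{\|z\|^{2q-2}}{(q-1)!}I+\frac{\|z\|^{2q-4}}{(q-2)!}zz^\top+O(d^{q-2}).$$
These estimates, concentration of $\|z_i\|^2$, and (3) prove (a).

For (b), choose $R=\tilde O(1)$ such that $\mathbb E(h^2-R^2)_+\le1/n$ for all $h$ of degree at most $q$ and unit $L^2$ norm. Pointwise,
$$\theta h^2\le\theta R^2+h^2-\min(h^2,R^2).$$
By (a), the empirical mean of $h^2$ is at most $1+\tilde O(\delta^{10})$. The function $\min(x^2,R^2)$ is bounded and $2R$-Lipschitz. Symmetrization, the contraction principle and bounded differences show that its empirical mean is at least $1-\tilde O(\sqrt{r/n})$, uniformly in $h$. This proves (b).

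For (c), let $\mathcal A(z)\Theta$ be the part of $T(z)^\top\Theta H(z)$ in Hermite degrees $2,\dots,2q-1$. The remaining part is affine in $z$. Let $w=(w_1,\dots,w_d)$ be any vector field in those degrees, and let $\pi$ be the $L^2$ projection onto degree at most $q$. Since $\partial_bh_\beta=\sqrt{\beta_b}\,h_{\beta-e_b}$, Cauchy–Schwarz gives
$$\big(\mathbb E\,w^\top T^\top\Theta H\big)^2\le\|\Theta\|_F^2\,\frac{q}{\tau^2}\sum_b\sum_{|\gamma|=q-1}\|\pi(h_\gamma w_b)\|_{L^2}^2.$$
If a Hermite term of $w_b$ shares no variable with $\gamma$, its product with $h_\gamma$ is a Hermite polynomial of degree at least $q+1$. Such terms can be dropped. Multiplication by $h_\gamma$ is bounded on the remaining terms, by hypercontractivity.

Each term shares a variable with at most $Cd^{q-2}$ indices $\gamma$. The double sum is therefore at most $Cd^{q-2}\|w\|_{L^2}^2$. By duality, $\|\mathbb E\mathcal A^*\mathcal A\|\le C/d$.

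Also $\|T^\top\Theta H\|_{L^2}\le C\|\Theta\|_F$, by (6) and hypercontractivity. So the affine part has norm at most $C\sqrt d\,\|\Theta\|_F$ at $z_i$, and $\|\mathcal A(z_i)\|^2\le Cr$. Now (4) gives
$$\Big\|\frac1n\sum_i\mathcal A(z_i)^*\mathcal A(z_i)\Big\|\lesssim\frac1d+\frac rn,$$
which proves (c). ∎

Trimming removes at most $\delta^2n$ rows, so (b) also implies, for all $M$ and $N$,
$$\|\mathrm{trim}(M)-\mathbf H'N\|\le\|M-\mathbf H'N\|+\tilde O(\delta)\|N\|.\tag{7}$$

### C.2 Proof for Lemma 2

By (6), $f(\sqrt d\,x)=\sum_{k\le q}F_k[x,\dots,x]$ with $\|F_k\|\le C$. For a fixed vector $u$,
$$\|DQ^\top u\|\le(\|D\|_F+t\|D\|)\|u\|$$
with probability at least $1-e^{-t^2/2}$. Here $\|D\|_F\le C$ and $\|D\|\le Cd^{-1/2}$. Take $t=C\sqrt d$ and a $1/(2q)$-net for each argument of $F_k$. This gives $\|DQ^\top F_k\|\le C$, and the derivative bounds follow. Hypercontractivity in $s_j$ bounds $X_{ij}=y(z_i)^\top H(s_j)$.

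For the last claim, use
$$x^\top\Delta x=\min_w\big(\|x-\Gamma w\|^2+\lambda^2\|w\|^2\big).$$
Put $\theta=\delta^{1/3}$ and $k=\lfloor(1-\theta)r_q\rfloor$. There are only $O(r_q/d)$ coordinates of degree below $q$. We can therefore choose a $k$-dimensional space of vectors of degree $q$ in the kernel of $Q_{<q,q}$, independently of $Q_{qq}$.

On this space, $\Gamma$ acts as $c_q^2/r_q$ times a standard Gaussian $r_q\times k$ matrix. W.h.p. its least singular value is at least $c\theta/\sqrt{r_q}$. Its range is uniformly random, with codimension about $\theta r_q\ge d$. So w.h.p. every unit vector in the range of each $T_i$ is within $C\sqrt\theta$ of it. For these vectors the minimum is at most $C\theta+C\lambda^2r_q/\theta^2\le C\delta^{1/3}$. ∎

### C.3 Proof for Lemma 3

**The leading singular space.** Let the subscript $>$ denote degrees $2,\dots,q$, and put $\bar c=\|D_>\|_F$. Omitting the zero row of degree zero, define
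$$\Psi=\mathrm{diag}(I_d,\ D_>Q_{>1}/\bar c),\qquad\Psi'=\mathrm{diag}(I_d,\ D_>Q_{1>}^\top/\bar c).$$
Then
$$\Gamma=d^{-1/2}\Psi R\Psi'^\top+\Gamma_>,\qquad R=\begin{pmatrix}c_1^2Q_{11}/\sqrt d&c_1\bar cI\\c_1\bar cI&0\end{pmatrix},$$
where $\Gamma_>$ is $D_>Q_{>>}D_>$ padded with zeros. Since $\|D_>\|\le C/d$, Gaussian matrix estimates give
$$\|R^{\pm1}\|\le C,\qquad\|\Gamma_>\|\le C/d,\qquad\Psi^\top\Psi,\ \Psi'^\top\Psi'=I+O(d^{-1/2}).$$
Write $x(z)=\Psi^\top H(z)=(z,g(z))$. The map $\bar cg$ is $\sqrt d/c_1$ times the degree-one block of $y$, minus $c_1Q_{11}^\top z/\sqrt d$. So $\mathbb E\|\nabla x\|^2\le C$ by Lemma 2.

On $I_1\times J$, matrix Bernstein gives $\|E\|/n\lesssim\sqrt{\nu/d}$. Wedin's theorem and (7) then give $\mathbf H'^\top W_0=\Psi'O_0+\tilde O(\delta)$ for some orthogonal $O_0$. Consequently
$$\psi_{W_0}=R_1x+\sqrt d\,O_0^\top\Psi'^\top\Gamma_>^\top H+FH,\qquad\|R_1^{\pm1}\|\le C,\quad\|F\|\lesssim\delta/\sqrt d.$$
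The last map is small because $\|F\|_F\lesssim\delta$.

For the middle map, drop $O_0$ and fix $z$ and $\Psi'$. Its Jacobian is $\sqrt d$ times the independent Gaussian matrix $Q_{>>}^\top$, multiplied on the two sides by matrices of rank at most $d$. These have norms at most $C/d$ and $\|\nabla f(z)\|$. By (6), its spectral norm is $O(d^{-1/2})$ in $L^2$ over $(Q_{>>},z)$. Hypercontractivity in $Q_{>>}$ shows that this map is small w.h.p. Thus $\psi_{W_0}=R_1(x+e)$ with $e$ small.

**Whitening.** By Poincaré, the Hermite coefficient matrix of a small map is small. So (3) and (5) give $\Sigma=R_1(I+\text{small})R_1^\top$. It follows that $\Sigma^{-1/2}R_1=O_1(I+\text{small})$ with $O_1$ orthogonal. A small matrix times $x$ is a small map. Hence
$$\psi_{W_1}=O_1(x+e)$$
for a new small map $e$. The rest of Step 1 is orthogonally equivariant, so take $O_1=I$. The norm bounds on $W_1$ and $W$ follow from trimming and $\|\Sigma^{-1/2}\|\le C$.

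**Stability of third moments.** For a centered polynomial map $w$, put $[w]=(\mathbb E\|\nabla w\|^2)^{1/2}$. Poincaré gives $\mathbb E\|Mw\|^2\le[w]^2\|M\|_F^2$. Applying it again, with hypercontractivity, gives
$$\mathrm{Var}(w^\top Mw')\le C[w]^2[w']^2\|M\|_F^2.\tag{8}$$
Therefore every flattening of $\mathbb E\,w\otimes w'\otimes w''$ has spectral norm at most $C[w][w'][w'']$. Its Frobenius norm is at most $C\|w\|_{L^2}[w'][w'']$. So
$$\mathcal T:=\mathbb E\,\psi_{W_1}(\psi_{W_1}\otimes\psi_{W_1})^\top=\mathbb E\,x(x\otimes x)^\top+\text{small}.$$

**The third moments of $x$.** Entries with three $z$-indices vanish. Write $\mathbb E\,x(x\otimes x)^\top=\mathcal T_0+t$, where $\mathcal T_0$ holds the entries with exactly one $g$-index and $t$ holds those with at least two.

The matrices $M_a=\mathbb E_z[g_azz^\top]$ are independent GOE matrices with off-diagonal variance $c_2^2/(\bar c^2r_2)$. With $\mu=2c_2^2/\bar c^2\ge c$,
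$$\mathcal T_0\mathcal T_0^\top=\mathrm{diag}\Big(2\sum_aM_a^2,\ (\langle M_a,M_b\rangle)_{ab}\Big)=\mu\,\mathrm{diag}(2I,I)+\tilde O(d^{-1/2}).\tag{9}$$
The first block follows from matrix Bernstein, since $\|M_a\|^2\le C/d$ w.h.p. The second block is a Wishart matrix with $r_2$ samples.

We claim that $t$ is small. Replace the coordinates of $z$ in $x$ by $2d$ independent linear forms with $\mathcal N(0,1/d)$ coefficients. This substitution has a bounded left inverse w.h.p., so it suffices to prove the claim afterward. Every coordinate of $x$ now has independent Gaussian Hermite coefficients, of variance at most $Cd^{-|\alpha|}$.

The number $\mathbb Eh_\alpha h_\beta h_\gamma$ is bounded. It vanishes unless the total degree $s$ is even and every variable present occurs in at least two indices. In $t$ we have $s\ge5$, hence $s\ge6$. There are $O(d^{s/2})$ contributing triples, each of weight $O(d^{-s})$. Thus, for distinct $a,b,c$,
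$$\mathbb E\,t_{abc}^2\le Cd^{-3}.\tag{10}$$

For $t_{aac}$, the same count bounds the part of Hermite degree three in the coefficients. The remaining part is a bounded multiple of $\mathbb E_z[x_c\|f_>\|^2]$. The function $\|f_>\|^2$ is even, and has variance at most $C/d$ by (6) and Poincaré. So this part has variance at most $Cd^{-2}\cdot d^{-1}$. Hence (10) holds for all indices, and $\mathbb E\|t\|_F^2\le C$.

Next consider
$$\|tt^\top\|_F^2=\sum t_{abc}\,t_{a'bc}\,t_{ab'c'}\,t_{a'b'c'}.$$
The $O(d^5)$ terms with a repeated index contribute $O(1/d)$ in expectation, by (10) and hypercontractivity.

For distinct indices, the expectation is a sum over six multi-indices of total degree $s\ge12$, with weights $O(d^{-s})$. Every variable present occurs in at least two of them. A variable in the multi-index of $a$ occurs in at least three, since it also occurs in that of $b$ or $c$, and in that of $b'$ or $c'$. So at most $(s-1)/2$ variables occur, and the expectation is $O(d^{-13/2})$.

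Altogether $\mathbb E\|tt^\top\|_F^2\le Cd^{-1/2}$. By hypercontractivity, w.h.p. $\|t\|_F\lesssim1$ and $\|t\|\lesssim d^{-1/8}\le\delta$. This proves the claim.

**Estimation.** The matrices $\mathcal T_3$ and $\mathcal T_4$ are conditionally independent and unbiased for $\mathcal T$. The vector $u^2\otimes u^3-\mathrm{vec}\,I$ is light. For its noiseless part this follows from (8) and $\|\mathbb E\psi_{W_1}\psi_{W_1}^\top-I\|_F\lesssim1$. For the other terms, apply (5) to one copy at a time.

By (3), $\|\mathcal T_4\|\lesssim1$. Also $\|(\mathcal T_k-\mathcal T)F^\top\|\lesssim\sqrt{d/n}\,\|F\|$ for any independent $F$ with $2d$ rows. Use this with $F=\mathcal T_4$ for $k=3$ and with $F=\mathcal T$ for $k=4$. Together with (9), this gives
$$\mathcal T_3\mathcal T_4^\top=\mu\,\mathrm{diag}(2I,I)+\text{small}.$$
The Davis–Kahan theorem, in both norms, yields $N^\top=O\,(I\ \ 0)+\text{small}$. Hence $\psi_W=N^\top(x+e)=Oz+v$ with $v$ small. No row of $I$ was used. ∎

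### C.4 Proof for Lemma 4

By Poincaré, $\|v\|_{L^2}\lesssim1$ and $v/\delta$ is light. Since $v$ is independent of the $z_i$, the first three claims follow from hypercontractivity, (3) and (5).

Let $V$ have rows $v(z_i)$, and put
$$\Theta=(U_1^\top Z_1)^{-1}U_1^\top V,\qquad B^*=V-Z_1\Theta,\qquad\chi(z)=z+\Theta^\top(1,z).$$
Then $U_1^\top B^*=0$ and $\psi_W(z_i)-B_i^*=\chi(z_i)$.

By (3), $U_1^\top Z_1/n$ and $U_1^\top V/n$ are within $\tilde O(d^{-1/2})$ of their expectations. The first expectation is $I+\tilde O(\delta)$ and the second is small. So $\Theta=\bar\Theta+\tilde O(d^{-1/2})$, where $\bar\Theta$ is small and independent of the $z_i$. It follows that $\|\Theta\|\lesssim\delta$ and $\|\Theta^\top(1,z_i)\|\lesssim1$. ∎

### C.5 Proof for Lemma 5

The bound on the codes follows from (5).

**Noise.** Fix vectors $x_i$ with $\|x_i\|\lesssim1$, and put
$$N_i=H^\circ(z_i+x_i+\xi_i^1,\dots,z_i+x_i+\xi_i^q)-H(z_i+x_i).$$
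Let $h=w^\top H$ with $\|w\|=1$. The copies are independent and centered, with covariance $\tilde O(\nu)$. So (2) and Taylor's formula give
$$\mathbb E(w^\top N_i)^2\lesssim\nu\sum_{k\ge1}\|\nabla^kh(z_i+x_i)\|_F^2\lesssim\nu\sum_{k\ge1}\|\nabla^kh(z_i)\|_F^2.$$
By Lemma 1(a), the average over $i$ is $\tilde O(\nu)$. By (5) and (6), $\|N_i\|^2\lesssim\nu r$ w.h.p. Hence (4) shows that the noise changes the feature matrix by only $\tilde O(\sqrt\nu)$.

**Case 1.** Here $x_i=v(z_i)$. Write $\psi=\mathrm{id}+v$. Taylor's formula and hypercontractivity give $\|h\circ\psi\|_{L^2}\lesssim\|h\|_{L^2}$ whenever $\deg h\le q$.

For $\deg h\le a$, let $\mathcal R_ah$ be the part of $h\circ\psi-h$ in Hermite degrees at least $a$. We claim that
$$\|\mathcal R_ah\|_{L^2}\lesssim\delta\|h\|_{L^2}.\tag{11}$$
This is trivial for $a=0$. For $a\ge1$,
$$\nabla(h\circ\psi-h)=\big((\nabla h)\circ\psi-\nabla h\big)+\nabla v^\top\big((\nabla h)\circ\psi\big).$$
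Project onto degrees at least $a-1$. The left side becomes $\nabla\mathcal R_ah$. The first term on the right becomes $(\mathcal R_{a-1}\partial_bh)_b$. The second has $L^2$ norm $\tilde O(\delta)\|h\|_{L^2}$, by hypercontractivity. Poincaré and induction prove (11).

Applying (11) to each block $H_a$ gives $H\circ\psi=M^\top H+F$, where $F/\delta$ is light, $\|M\|\lesssim1$, and $M-I$ strictly lowers the degree. Since $(M-I)^{q+1}=0$, we also have $\|M^{-1}\|\lesssim1$. The map $F$ is independent of the $z_i$. Thus (3) bounds its empirical second moment by $\tilde O(\delta^2)$, on one event of high probability that we include in the conditioning. With the noise bound, $\hat{\mathbf H}=\mathbf HM+\tilde O(\delta)$, and so $\hat\Pi=\Pi+\tilde O(\delta)$.

**Case 2.** Put $a=B^*-B$. Applying $\chi^{-1}$ to all arguments of $H^\circ$ leaves $\hat\Pi$ unchanged. By Lemma 4, the arguments become
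$$z_i+\chi_1^{-1}(a_i+\xi_i^c).\tag{12}$$
Take $x_i=\chi_1^{-1}a_i$, which is $\tilde O(1)$ because of clipping. For $h$ of unit norm, Taylor's formula and Lemma 1(b) give
$$\frac1n\sum_i\big(h(z_i+x_i)-h(z_i)\big)^2\lesssim\frac1n\sum_i\|x_i\|^2\sum_{k\ge1}\|\nabla^kh(z_i)\|_F^2\lesssim e_B^2+\delta^{10}.$$
So the transformed feature matrix is $\mathbf H+\tilde O(\delta^{1/8})$, and $\hat\Pi=\Pi+\tilde O(\delta^{1/8})$.

In both cases the range of $\hat\Pi$ is spanned by a matrix whose pseudoinverse is $\tilde O(1)$. By (6), its rows have squared norm $O(r/n)$. Hence $\hat\Pi_{ii}\lesssim r/n$. ∎

### C.6 Proof for Lemma 6

Let $\mathbf O$ and $\mathbf O'$ be the orthonormal polar factors of $\mathbf H$ and $\mathbf H'$, and put $M_*=\mathbf O\Gamma\mathbf O'^\top$. By Case 1 of Lemma 5, $\hat\Pi\mathbf H=(I+F)\mathbf O$ with $F=(\hat\Pi\mathbf H-\mathbf O)\mathbf O^\top=\tilde O(\delta)$. Therefore
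$$M_0=(I+F)M_*(I+F')^\top+\hat\Pi E\hat\Pi'/n.$$
For the last term, both the matrix variance and the size of a summand are $\tilde O(r/(p_0n^2))=\tilde O(\nu/r)$. Matrix Bernstein bounds its norm by $\tilde O(\sqrt{\nu/r})\le\delta\lambda$.

Define
$$\mathcal S(M)=\begin{pmatrix}\lambda I&M\\-M^\top&\lambda I\end{pmatrix}.$$
Its inverse has norm at most $1/\lambda$ and lower left block $\phi(M)$. With $\mathcal F=\mathrm{diag}(I+F,I+F')$,
$$\mathcal F^{-1}\mathcal S(M_0)\mathcal F^{-\top}=\mathcal S(M_*)+\tilde O(\delta\lambda).$$
Inverting gives
$$\phi(M_0)=\mathbf O'\phi(\Gamma)\mathbf O^\top+\tilde O(\delta/\lambda).$$

The triangular form in Lemma 5 shows that the degree-$q$ columns of $\mathbf G$ equal those of $\mathbf H$ up to $\tilde O(\delta)$. By (6) and Lemma 4, $T(u_i^0)=T_i+O(\delta)$. Multiply these estimates and apply (7). Since $1/(\tau\lambda)=\sqrt{d/\delta}$, we obtain the stated approximation and norm bound. The row bound follows from the definition of trimming. ∎

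### C.7 Proof for Lemma 7

Work on $\mathcal G$. Put $a=B^*-B$ and $\zeta=\sum_c\|\xi^c\|_n$. By (5), $\mathbb E\zeta^2\le C\delta^{18}e_X^2$.

Let $Y_i$ be $y^\circ$ evaluated at the points (12), minus $y(z_i)$. The matrix of these values of $y^\circ$ has its columns in the range of $\hat\Pi$. Hence
$$(I-\hat\Pi)X=-\sqrt n\,(I-\hat\Pi)Y\mathbf H'^\top.\tag{13}$$
The displacements in (12) are $O(\delta\sqrt d)$. So (2) and Lemma 2 give
$$Y_i=\nabla y(z_i)a_i+Y_i^{\mathrm{rem}},\qquad\sqrt d\,\|Y^{\mathrm{rem}}\|_n\lesssim\delta\|a\|_n+\zeta.\tag{14}$$
In particular, $\sqrt d\,\|Y\|_n\lesssim\|a\|_n+\zeta$.

**The matrix update.** Clipping does not increase the error, so
$$\|\hat X_+-X\|_F\le\|(I-\hat\Pi)X\|_F+\|X(I-\hat\Pi')\|_F+\|\hat\Pi E\hat\Pi'\|_F.$$
The first two terms are bounded by (13) and (14). For the third, the last fresh copy is independent of the projectors, and
$$\mathbb E\|\hat\Pi E\hat\Pi'\|_F^2=\sum_{ij}\hat\Pi_{ii}\hat\Pi'_{jj}\,\mathbb EE_{ij}^2\lesssim\nu\|\hat X-X\|_F^2.$$
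This proves the first inequality.

**The offset update.** Split $G=G^X+G^E$ according to $\tilde X=X+E$. The columns of $I-\hat\Pi$ have norm at most one. The row bound in Lemma 6 therefore gives
$$\mathbb E\|G^E\|_n^2\le\frac{C\delta^{-3}d^2}{n^3}\sum_{ij}\mathbb EE_{ij}^2\le C\delta^{17}e_X^2.$$

For $w\in\mathbb R^{n\times d}$, let $\mathcal N(w)$ have rows $\tau^{-1}\nabla H(z_i)w_i$. Then $\|\mathcal N(w)\|_n\le C\|w\|_n$. Substitute (13), (14) and Lemma 6 into the definition of $G^X$, and use $\phi(\Gamma)^\top\Gamma^\top=I-\Delta$. Up to an error $\tilde O(\delta^{1/2}\|a\|_n+\delta^{-1/2}\zeta)$ in $\|\cdot\|_n$,
$$G_i^X=T_i^\top(I-\Delta)\big((I-\hat\Pi)\mathcal N(a)\big)_i.\tag{15}$$

All operators in (15) are bounded by $C$, so replacing $\hat\Pi$ by $\Pi$ costs $\tilde O(\rho)\|a\|_n$.

If $w$ is affine, the rows of $\mathcal N(w)$ are polynomials of degree at most $q$ in $z_i$, and $(I-\Pi)\mathcal N(w)=0$. By Lemma 4, $(I-P)a$ is within $\tilde O(\delta)\|a\|_n$ of an affine matrix. We may therefore also replace $a$ by $Pa$. Expression (15) becomes
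$$T_i^\top(I-\Delta)\mathcal N(Pa)_i-T_i^\top(I-\Delta)\big(\Pi\mathcal N(Pa)\big)_i.$$

By Lemmas 1(a) and 2, the first term is $(\Lambda Pa)_i+O(\delta^{1/3})\|(Pa)_i\|$. The second has the form $T_i^\top\Theta H(z_i)$ with $\|\Theta\|_F\le C\|a\|_n$. By Lemma 1(c), it is within $C\delta\|a\|_n$ of an affine matrix of norm $O(\|a\|_n)$. By Lemma 4, $P$ shrinks affine matrices by a factor $\tilde O(\delta)$. Altogether,
$$\|PG^X-P\Lambda Pa\|_n\lesssim\rho\|a\|_n+\delta^{-1/2}\zeta.$$

Finally, $P\Lambda P\succeq cI$ on the range of $P$, and $PB+Pa=B^*$. Since $B^*$ lies within the clipping bounds,
$$\|B_+-B^*\|_n\lesssim\rho\|a\|_n+\delta^{-1/2}\zeta+\|G^E\|_n.$$
Squaring, taking expectations, and adding the column side proves the second inequality. ∎
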